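# Near-Minimax Regret with Near-Minimal Memory for Resource Allocation in RIS-Assisted Hybrid Networks via Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ Internet-of-Things (IoT) devices that must learn how to share $K\ge N$ reconfigurable intelligent surfaces (RISs), where each device also chooses among $M$ transmission modes. The rewards are bounded, i.i.d. over time, and different for different devices. Existing algorithms for this multi-player multi-armed bandit (MPMAB) problem keep a table with at least one entry per device and RIS. We prove that the table is unnecessary. We propose a price-and-scan (PaS) algorithm with which a scheduler attains regret $\tilde O(N\sqrt{KMT})$ over $T\ge KM$ slots, in polynomial time and with $\tilde O(N)$ bits of memory. Both quantities are optimal up to logarithmic factors: unlimited memory cannot improve the worst-case regret, and $\Omega(N\log K)$ bits are needed to avoid linear regret when $K\ge16$. The main tool is a convex potential built from shortest-path distances, under which a matching of $\kappa$ violated dual constraints makes progress proportional to $\kappa$. If the devices are synchronized, know their indices and detect collisions, and each RIS is idle with probability at least $1/2$, then the algorithm also runs without a scheduler. It then uses polylogarithmically many bits per device and incurs an additional regret of $\tilde O(N^{O(1)}KM)$.

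## I. Introduction

An RIS deployed for cellular users is often idle, and a nearby IoT device can borrow it to reach the base station (BS) at a higher rate. The device knows neither the phase shifts nor the channel, so it has to learn the best RIS and spreading factor (SF) from transmission feedback. Tong *et al.* [1] formulate this task as an MPMAB problem. They seek a low-complexity method that is insensitive to the number of RIS and SF combinations. Their E2Boost algorithm learns the two choices in separate stages, and each device keeps on the order of $K+M$ statistics.

The same motivation leads to a basic question. A device finally uses one RIS and one SF. Must it remember anything about the others in order to learn at the optimal rate?

With unlimited memory, the optimal rate is known. Centralized combinatorial bandit algorithms [2], [3] handle this problem, and the analysis in [3] gives regret $\tilde O(N\sqrt{KMT})$. Distributed algorithms use game dynamics [4] or signal through collisions [5]–[7]. All of these methods store a statistic for every device and channel. For a single player, a constant number of words is enough for nearly optimal regret [8]; see [9], [10] for related results. A single player can discard an arm after comparing it with the best arm so far. In an assignment problem this comparison is not available, because the usefulness of an arm may depend on a long chain of reassignments.

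Assignments can be computed in small space when the weights are given. Ref. [11] finds an $\varepsilon$-accurate solution in linear space with $\tilde O(1/\varepsilon)$ passes over the weights. Ref. [12] uses cutting planes to solve the problem after discovering a nearly linear number of edges. Two obstacles separate such results from optimal regret. First, measuring all weights to accuracy $\varepsilon$ takes about $KM/\varepsilon^2$ slots, so only polylogarithmically many accurate passes are affordable. Second, each measurement must be made inside a nearly optimal allocation, although almost all earlier measurements have been forgotten.

In this paper, we remove both obstacles with one potential function. The main contributions are as follows.

- We prove that regret $\tilde O(N\sqrt{KMT})$ is attainable in polynomial time by a scheduler with $\tilde O(N)$ bits (Theorem 1). The memory depends only polylogarithmically on $K$, $M$ and $T$. To our knowledge, no earlier algorithm attains this regret without a table of $\Omega(NK)$ entries.
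- We construct dual prices with two properties. A matching of violated constraints makes progress proportional to its size (Lemma 1), so few accurate scans are needed. Arms that need accurate measurement can be placed in nearly optimal allocations (Lemma 2), so the scans are cheap.
- Under the signaling assumptions of Section II-B, we give a distributed version with polylogarithmic memory per device and an additive overhead $\tilde O(N^{O(1)}KM)$ (Theorem 2). We also give matching lower bounds on the scheduler's regret and memory (Theorem 3).

Several ingredients come from earlier work. Cutting planes on the matching dual appear in [12]. Sums of exponentially decaying distances serve as potentials in hop-constrained expander decompositions [13]. Storing an edge whose endpoints are far apart is the greedy spanner rule [14]. Exploring an arm at a rate inverse to its gap goes back to [15], and signaling by collisions to [5].

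The rest of the paper proceeds as follows. Sections II and III give the model and the problem. Section IV introduces the price-based framework, and Section V presents the PaS algorithm. Section VI gives the lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Transmission Model

There are $N$ devices and $K\ge N$ RISs, and time is slotted as $t=1,\dots,T$. In each slot, a device either stays silent or selects an RIS and one of $M$ modes. An *arm* is a triple $e=(n,k,m)$ of a device, an RIS and a mode.

If device $n$ is the only device on RIS $k$, it receives a reward in $[0,1]$ with unknown mean $\theta_e$. The rewards are i.i.d. over time and have $O(\log(NKMT))$ binary digits. No relation among the means is assumed.

This covers both transmission patterns of [1]. A mode specifies the SF used through the RIS when it is idle and the SF used on the direct link when it is busy. The reward is the normalized rate delivered.

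### B. Feedback and Collision Model

We consider two architectures.

**Scheduled network.** A scheduler chooses the arms in each slot and observes their individual rewards.

**Distributed network.** Each device observes its own reward and senses whether its selected RIS is idle. It may sense without transmitting. Each RIS is idle with probability at least $1/2$, independently over time. Devices that transmit on the same idle RIS receive no reward and detect the collision. The devices share the slot clock and know their own indices. They have no other way to communicate.

In both cases, $N$, $K$, $M$ and $T\ge KM$ are known.

## III. Problem Formulation

A *matching* is a set of arms with distinct devices and distinct RISs. Let
$$V^*=\max_{A\text{ matching}}\ \sum_{e\in A}\theta_e .$$
The pseudo-regret is
$$\overline{Reg}=TV^*-\mathbb E[\text{total reward in slots }1,\dots,T].$$
The *gap* of a matching $A$ is $V^*-\sum_{e\in A}\theta_e$, and $\Delta$ denotes the smallest positive gap.

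The goal is to minimize the regret and the memory simultaneously. Our upper bounds count all memory, including the workspace for computation. The notation $\tilde O$ hides a fixed power of
$$L=64+\lceil 2\log_2(NKMT)\rceil .$$
We also fix
$$\Gamma=6NL^2,\qquad \Lambda=2^{10}L^2,\qquad \gamma=2^{-22}L^{-3},\qquad \xi=\gamma/64 .$$
Since $N+1\le e^{L/2}$ and $L\ge64$, we have
$$(N+1)e^{-L}\le\gamma/16. \tag{1}$$

## IV. Price-Based Resource Allocation Framework

Learning proceeds in epochs $z=1,\dots,Z$, where $Z$ is the least positive integer with $2^{-Z}\le\sqrt{KM/T}$. Epoch $z$ aims at a gap of $g$ and uses the parameters
$$g=N2^{-z},\qquad h=\frac{g}{2^{11}L},\qquad \mu=\frac{h}{2\Gamma},\qquad \sigma_{\min}=\frac{g}{16N}.$$
Its *levels* are the numbers $1,\frac12,\dots,\sigma_{\min}$. There are at most $L$ of them.

### A. Stored Arms and Prices

The algorithm stores a multiset $H$ of arms. Each stored arm has a value $\ell_e\in[-1,1]$, which is a lower confidence bound on $\theta_e$. Let $A_H$ be a maximum-value matching in $H$, and let $V_H$ be its value.

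A *price vector* $y=(q,p)$ assigns $q_n$ to device $n$ and $p_k$ to RIS $k$. Write $\operatorname{val}(y)=\sum_nq_n+\sum_kp_k$. We form an undirected graph on the devices, the RISs and a ground vertex $0$, with $q_0=0$. Its edges and their *slacks* are as follows:

- a stored arm $e=(n,k,m)$ joins $n$ and $k$, with slack $s_e(y)=q_n+p_k-\ell_e$;
- device $n$ is joined to $0$, with slack $q_n$;
- RIS $k$ is joined to $0$, with slack $p_k$.

We call $y$ *feasible* if all slacks are nonnegative. By linear programming duality, the minimum of $\operatorname{val}$ over feasible $y$ is $V_H$.

The *mate edge* of RIS $k$ is its edge in $A_H$, or its ground edge if it is unmatched. Let $\pi(k)$ be the other endpoint of this edge, and let $u_k(y)$ be its slack. Then
$$\operatorname{val}(y)-V_H=\sum_k u_k(y)+\sum_{n\text{ unmatched}}q_n. \tag{2}$$

### B. The Distance Potential and Its Center

For feasible $y$, give each edge the length $\sqrt{\text{slack}}$, and let $D(i,j)$ be the shortest-path distance. The *terminals* are the devices and the ground. For a terminal $i$ and a scale $r\in\mathcal R=\{2^{-L},\dots,2^{L}\}$, define
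$$w_r(i)=\sum_{j\text{ terminal}}e^{-D(i,j)/r}\in[1,N+1].$$
The potential is
$$\Phi_H(y)=\sum_{r\in\mathcal R}\Big(N\ln w_r(0)+\sum_{n=1}^N\ln w_r(n)\Big)\in[0,\Gamma].$$
Let $F_H(y)=\Phi_H(y)+\operatorname{val}(y)/\mu$, and let $f(H)$ be its minimum over feasible $y$. A *center* is a feasible $y$ with $F_H(y)\le f(H)+\xi$. It follows that
$$V_H/\mu\le f(H)\le V_H/\mu+\Gamma,\qquad \operatorname{val}(y)\le V_H+h\ \text{ at every center}. \tag{3}$$

Fix a center. Every arm $e=(n,k,m)$, stored or not, has a *terminal pair* $(n,\pi(k))$. Its *width* $\omega_e$ is a deterministically computed number satisfying
$$\tfrac12D(n,\pi(k))^2\le\omega_e\le D(n,\pi(k))^2 .$$
The width can be computed without measuring the arm.

### C. Properties of the Center

The first lemma limits the number of arms that ever need to be stored.

**Lemma 1.** *Let $y$ be a center and $\sigma$ a level. Let $Q$ be a matching of $\kappa\ge g/(24L\sigma)$ arms with values $\ell_e\in[-1,1]$. Suppose that every $e\in Q$ satisfies*
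$$s_e(y)<2\sigma,\qquad\text{and}\qquad s_e(y)\le-\sigma\ \text{ or }\ \omega_e\ge\Lambda\sigma. \tag{4}$$
*Then $f(H\cup Q)\ge f(H)+\gamma\kappa/64$.*

*Proof:* See Appendix A.

The second lemma shows that a small bonus brings arms of small width into the best matching.

**Lemma 2.** *Let $y$ be a center and $\tau$ a level. Let $B$ be a matching of $\kappa\ge1$ arms with $\omega_e<2\Lambda\tau$. Put*
$$\rho=2^{22}L^4\tau,\qquad \beta=256\rho\Gamma/\kappa .$$
*Give each arm $(n,k,m)\in B$ the weight $q_n+p_k+\beta$, and give each stored arm its stored value. Then every maximum-weight matching of $H\cup B$ contains at least $\kappa\mu/(128\rho)$ arms of $B$.*

*Proof:* See Appendix B.

## V. PaS Algorithm

### A. The Price-and-Scan Algorithm

The arms are divided into $KM$ *batches*. Batch $(j,m)$ places device $n$ on RIS $n+j$ (modulo $K$) in mode $m$, so each batch is a matching. The algorithm stops when slot $T$ is reached.

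---

**Algorithm 1: PaS Algorithm**

1. Set $H=\emptyset$.
2. For each epoch $z=1,\dots,Z$:
   - **i) Pricing phase.** Start a new *round*. Compute $A_H$ and a center $y$. No device or RIS is exempt.
   - **ii) Scanning phase.** For $\sigma=1,\frac12,\dots,\sigma_{\min}$:
     - a) Let $Q=\mathrm{Scan}(\sigma)$.
     - b) If $|Q|\ge g/(24L\sigma)$, add $Q$ to $H$ and return to i).
     - c) Otherwise, declare the devices and RISs of $Q$ *exempt*.
   - **iii) Discarding phase.** Replace $H$ by $A_H$.
3. Play $A_H$ in all remaining slots.

---

**Algorithm 2: $\mathrm{Scan}(\sigma)$**

1. Set $Q=\emptyset$.
2. For each batch $B$:
   - a) Remove the arms that have an exempt device or RIS. If $\sigma<1$, also remove those with $\omega_e\ge2\Lambda\sigma$.
   - b) For $\tau=1,\frac12,\dots,\sigma$, measure $B$ at level $\tau$ and then remove the arms with $s_e(y)\ge2\tau$.
   - c) *Flag* each remaining arm that satisfies (4). Add it to $Q$, with its latest value, if $Q$ remains a matching.
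   - d) Forget all other measurements of this batch.
3. Return $Q$.

---

**Measuring a batch.** At level $\tau=1$, we play $B$ itself for $L$ slots. At a level $\tau<1$, we apply Lemma 2 to the arms of $B$ not yet measured at this level, and play the resulting matching for $L/\tau^2$ slots. We repeat until every arm of $B$ has been played. A measured arm receives the value
$$\ell_e=(\text{sample mean})-\tau .$$

If an epoch ever adds more than $2^{20}L\Gamma/\gamma$ arms, the algorithm jumps to step 3. Appendix D shows that this can happen only after an inaccurate sample mean.

### B. Complexity and Feasibility Analysis

The center must be computed without leaving the memory budget.

**Lemma 3.** *If $|H|=\tilde O(N)$, then a center can be computed in time polynomial in $N$ and $L$, using $\tilde O(N)$ bits. It has $p_k=0$ for every RIS that does not occur in $H$.*

*Proof:* See Appendix C.

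The algorithm holds $H$, the center, the exempt vertices, the matching $Q$ and one batch. These take $\tilde O(N)$ bits. Widths and maximum-weight matchings are computed on graphs with $\tilde O(N)$ edges, by shortest paths and augmenting paths, within the same space.

### C. Upper Pseudo-Regret Bounds

**Theorem 1.** *In the scheduled network, with $K\ge N$ and $T\ge KM$, the PaS algorithm uses $\tilde O(N)$ bits and satisfies*
$$\overline{Reg}=\tilde O\Big(\min\Big\{N\sqrt{KMT},\ \frac{N^3KM}{\Delta}\Big\}\Big).$$
*Apart from counting slots and summing the observed rewards, it performs $\tilde O(N^{O(1)}KM)$ operations in total.*

*Proof:* See Appendix D.

**Theorem 2.** *In the distributed network of Section II-B, with $K\ge N$ and $T\ge KM$, there is an algorithm that uses $L^{O(1)}$ bits at each device and satisfies*
$$\overline{Reg}=\tilde O\big(N\sqrt{KMT}+N^{O(1)}KM\big).$$

*Proof:* See Appendix E.

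**Remark 1.** A round that ends at level $\sigma$ costs $\tilde O(NKM/\sigma)$ in regret, and an epoch has $\tilde O(N\sigma/g)$ such rounds. The level cancels in the product. Coarse scans may be numerous, but the most accurate scan occurs only polylogarithmically often.

**Remark 2.** For a fixed network, the regret in Theorem 1 is polylogarithmic in $T$. Its power of $\log T$ is higher than in [1], [3], and we do not claim that the gap-dependent bound is tight.

## VI. Lower Bounds

The next theorem follows from standard arguments. It shows that the worst-case regret and the memory in Theorem 1 are both optimal up to logarithmic factors.

**Theorem 3.** *Let $K\ge N$ and $T\ge KM\ge2$.*

1. *Every algorithm, whatever its memory, has $\overline{Reg}\ge N\sqrt{KMT}/400$ on some instance.*
2. *If the whole network carries at most $\frac N2\log_2\frac K8-1$ bits from one slot to the next, then $\overline{Reg}\ge NT/4$ on some instance.*

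*Proof:* See Appendix F.

## VII. Conclusion and Discussion

This paper studied the memory needed to learn an allocation in an RIS-assisted hybrid network. Up to logarithmic factors, the memory that holds one allocation is enough for a scheduler to learn the best allocation at the minimax rate. With collision signaling, this memory can be spread evenly over the devices, at an extra regret that is polynomial in the network size and polylogarithmic in $T$.

The results are theoretical, and the constants and logarithmic factors are large. The dependence on $M$ is tight for unrelated modes, but it may be improvable when the ordering of the SFs is used. It remains open whether the additive term in Theorem 2 can be removed, and whether the optimal gap-dependent regret is attainable with the same memory.

## Appendix A: Proof of Lemma 1

We begin with two observations, which are also used in Appendix B.

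**Displacements.** For price vectors $y,y'$ and terminals $i,j$, let
$$\delta_{ij}=(q'_i-q'_j)-(q_i-q_j).$$
Label device $n$ by $q_n$, RIS $k$ by $-p_k$, and the ground by $0$. Every slack is then a difference of its endpoint labels plus a constant. Hence, along any path from $i$ to $j$,
$$|\delta_{ij}|\le\sum_{e\in\text{path}}|s_e(y')-s_e(y)|. \tag{5}$$

**Counting.** Among the terminal pairs of a matching, each device occurs at most twice and the ground at most $N$ times. The ground has weight $N$ in $\Phi$. Suppose that every term $\ln w_r(i)$ has a nonnegative gain, and that each of $a$ such pairs has an endpoint gaining at least $\eta$ at some scale. Then the weighted total gain is at least $a\eta/2$.

**Step 1: Most mate edges have small slack.** Let $y'$ minimize $F_{H\cup Q}$. If $\operatorname{val}(y')>V_H+h$, then (3) gives
$$f(H\cup Q)\ge V_H/\mu+2\Gamma\ge f(H)+\Gamma,$$
which proves the lemma.

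Otherwise, (2) and (3) give $\sum_k(u_k(y)+u_k(y'))\le2h$. Call an arm of $Q$ *good* if its RIS satisfies $u_k(y)+u_k(y')\le\sigma/16$. At most $32h/\sigma\le\kappa/2$ arms are not good.

**Step 2: The midpoint.** Let $\bar y=(y+y')/2$. Let $D$, $\bar D$ and $D'$ denote the distances for $(H,y)$, $(H,\bar y)$ and $(H\cup Q,y')$, respectively. Define $w,\bar w,w'$ in the same way.

Let $s,s'\ge0$ and $l=\sqrt{(s+s')/2}>0$. Since $\sqrt s+\sqrt{s'}\le2l$,
$$l-\frac{\sqrt s+\sqrt{s'}}2\ge\frac{(\sqrt s-\sqrt{s'})^2}{8l}\ge\frac{(s-s')^2}{32l^3}.$$
Sum this over a shortest path at $\bar y$. Edges with $l=0$ have $s=s'=0$ and can be ignored. By (5), the Cauchy–Schwarz inequality and $\sum l^3\le(\sum l)^3$,
$$\bar D(i,j)\ge\frac{D(i,j)+D'(i,j)}2+\frac{\delta_{ij}^2}{32\bar D(i,j)^3}, \tag{6}$$
where $0/0$ is read as $0$. In particular, $\bar w_r(i)^2\le w_r(i)w'_r(i)$ for all $i$ and $r$, again by the Cauchy–Schwarz inequality. The same calculation for two arbitrary feasible points of $H$ shows that $\Phi_H$ is convex.

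**Step 3: A scale for each good arm.** Fix a good arm $e=(n,k,m)$, and write $b=\pi(k)$, $s=s_e(y)$ and $s'=s_e(y')\ge0$. Let $x=\max\{s',4\sigma\}$, so that $4\sigma_{\min}\le x\le4N$. Choose $r\in\mathcal R$ with $2\sqrt x\le r<4\sqrt x$. The path formed by $e$ and the mate edge gives
$$D'(n,b)\le\sqrt{s'}+\sqrt\sigma/4\le r,\qquad \delta_{nb}\ge s'-s-\sigma/16 .$$

If $s'\ge4\sigma$ or $s\le-\sigma$, then $\delta_{nb}\ge x/8\ge r^2/128$. In the remaining case, $r<8\sqrt\sigma$, and (4) gives $D(n,b)\ge32L\sqrt\sigma\ge4rL$. Then $\bar D(n,b)\ge2rL$ by (6).

Call a pair $(i,j)$ *separated* if $|\delta_{ij}|\ge r^2/256$ or $\bar D(i,j)\ge rL$. By the triangle inequality, every terminal is separated from $n$ or from $b$. If a separated pair has $\bar D(i,j)<rL$, the last term of (6) is at least $2\gamma r$. Therefore every separated pair satisfies
$$e^{-\bar D(i,j)/r}\le(1-\gamma)\,e^{-(D(i,j)+D'(i,j))/(2r)}+e^{-L}. \tag{7}$$

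**Step 4: One endpoint gains.** For $i\in\{n,b\}$, let $S_i$ be the sum of $e^{-D'(i,j)/r}$ over the terminals $j$ not separated from $i$. These two sets of terminals are disjoint. Let $i$ be the endpoint with the smaller sum. Since $D'(n,b)\le r$,
$$w'_r(i)\ge(1+e^{-1})S_i\ge\tfrac43S_i .$$
Thus the terminals separated from $i$ contribute at least a quarter of $w'_r(i)$. Apply (7) to them and (6) to the others. The Cauchy–Schwarz inequality gives
$$\bar w_r(i)\le\sqrt{(1-\gamma/4)\,w_r(i)w'_r(i)}+(N+1)e^{-L}\le\Big(1-\frac\gamma{16}\Big)\sqrt{w_r(i)w'_r(i)},$$
where we used (1) and $w_r(i),w'_r(i)\ge1$. Hence
$$\ln w_r(i)+\ln w'_r(i)-2\ln\bar w_r(i)\ge\gamma/8 .$$

By Step 2, the left side is nonnegative for every terminal and scale. There are at least $\kappa/2$ good arms, and $\operatorname{val}$ is linear. The counting observation therefore yields
$$F_H(y)+F_{H\cup Q}(y')-2F_H(\bar y)\ge\gamma\kappa/32 .$$
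Since $F_H(y)\le f(H)+\xi$ and $F_H(\bar y)\ge f(H)$, we obtain
$$f(H\cup Q)-f(H)\ge\gamma\kappa/32-\xi\ge\gamma\kappa/64. \qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Suppose that a maximum-weight matching contains $c$ arms of $B$. Since $\mu\le\rho$, we may assume $c<\kappa/8$.

The weight of this matching is at most $\operatorname{val}(y)+c\beta$. By duality, there is a price vector $y'$, feasible for $H$, such that
$$\operatorname{val}(y')\le\operatorname{val}(y)+c\beta,\qquad q'_n+p'_k\ge q_n+p_k+\beta\quad\text{for all }(n,k,m)\in B .$$
By (2) and (3),
$$\sum_ku_k(y')\le h+c\beta\le\kappa\beta/4,$$
because $h=2\mu\Gamma\le\kappa\beta/8$. So at least $\kappa/2$ arms of $B$ have $u_k(y')\le\beta/2$. Call these arms *good*. The terminal pair $(n,b)$ of a good arm satisfies
$$\delta_{nb}\ge\beta-(u_k(y')-u_k(y))\ge\beta/2 .$$

Choose $r\in\mathcal R$ with $2^{10}L\sqrt\tau\le r<2^{11}L\sqrt\tau$. Then $r^2L^2\le\rho$, and the width assumption gives $D(n,b)\le64L\sqrt\tau\le r/10$.

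Put
$$\lambda=\frac{8\rho}{\beta}=\frac{\kappa}{32\Gamma}\le\frac12,\qquad y^\lambda=(1-\lambda)y+\lambda y' .$$
Let $D^\lambda$ and $w^\lambda$ refer to $(H,y^\lambda)$. Every edge has $s_e(y^\lambda)\ge(1-\lambda)s_e(y)$. This has two consequences.

First, $|s_e(y^\lambda)-s_e(y)|\le s_e(y^\lambda)$. Applying (5) to a shortest path at $y^\lambda$ gives, for every good arm,
$$D^\lambda(n,b)^2\ge\lambda\beta/2=4\rho,\qquad\text{so}\qquad D^\lambda(n,b)\ge2rL. \tag{8}$$

Second, $D^\lambda\ge\tilde D:=(1-\lambda)D$. Define $\tilde w$ and $\tilde\Phi$ using $\tilde D$. Then $w^\lambda\le\tilde w$. Hölder's inequality gives $\tilde w\le w^{1-\lambda}(N+1)^\lambda$, and hence
$$\Phi_H(y^\lambda)\le\tilde\Phi\le\Phi_H(y)+\lambda\Gamma. \tag{9}$$

Now fix a good arm. By (8), every terminal is at $D^\lambda$-distance at least $rL$ from $n$ or from $b$. Since $\tilde D(n,b)\le r/10$, both $i=n$ and $i=b$ satisfy
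$$
\begin{aligned}
\tilde w_r(i)&\ge e^{-1/10}\sum_j\max\big\{e^{-D^\lambda(n,j)/r},\,e^{-D^\lambda(b,j)/r}\big\}\\
&\ge0.9\big(w_r^\lambda(n)+w_r^\lambda(b)-(N+1)e^{-L}\big)\\
&\ge e^{1/2}\min\{w_r^\lambda(n),\,w_r^\lambda(b)\}.
\end{aligned}
$$
Thus one endpoint has $\ln\tilde w_r-\ln w_r^\lambda\ge1/2$. The counting observation gives $\Phi_H(y^\lambda)\le\tilde\Phi-\kappa/8$.

Since $y$ is a center, this bound and (9) imply
$$-\xi\le F_H(y^\lambda)-F_H(y)\le\frac\kappa{32}-\frac\kappa8+\frac{8\rho c}{\mu}.$$
Using $\xi\le\kappa/32$, we conclude that $c\ge\kappa\mu/(128\rho)$. $\blacksquare$

## Appendix C: Proof of Lemma 3

In this appendix, "polynomial" means polynomial in $N$ and $L$. The task is to find coordinates in which the problem is well conditioned, however small $\mu$ is.

An RIS that does not occur in $H$ is a leaf of the graph and does not affect $\Phi_H$. We give it price zero and delete it. Let $E=\tilde O(N)$ be the number of remaining edges.

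**A bounded domain.** Let $P$ consist of the feasible $y$ for which each slack on the right side of (2) is at most $h$. This polytope is bounded and, by (3), contains a minimizer of $F_H$. In the vertex labels of Appendix A, it is defined by difference constraints. The Bellman–Ford algorithm therefore finds $S_e=\max_Ps_e$, together with a maximizer, for one edge at a time.

Let $y^\circ$ minimize $\operatorname{val}$ over feasible points. Adding $h/2$ to all its prices gives a point of $P$, so every $S_e$ is positive. Let $y^c$ be the average of $y^\circ$ and the $E$ maximizers. Then $s_e(y^c)\ge S_e/(E+1)$ for all edges, and each upper constraint of $P$ holds at $y^c$ with margin at least $h/(E+1)$.

**Coordinates.** Take a minimum spanning tree for the weights $S_e$, and use the ratios $s_e/S_e$ on its edges as coordinates. Then $P$ lies in the unit cube.

A non-tree edge has a weight at least that of each tree edge on its cycle. Hence every ratio $s_e/S_e$ is $E$-Lipschitz in the maximum norm. The slacks in (2) have $S_e\le h$. It follows that $P$ contains a ball of inverse polynomial radius around $y^c$. Since $h/\mu=2\Gamma$, the function $\operatorname{val}/\mu$ has a polynomial Lipschitz constant.

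Let $P'=(1-\eta)P+\eta y^c$, with $\eta=\xi/(8E\Gamma)$. By (2) and the argument for (9),
$$\min_{P'}F_H\le f(H)+\eta(\Gamma+2E\Gamma)\le f(H)+\xi/2 .$$
On $P'$, each ratio $s_e/S_e$ is at least $\eta/(E+1)$. The argument for (9) also shows that changing all slacks by factors $1\pm\lambda$ changes $\Phi_H$ by $O(\lambda\Gamma)$. So the convex function $F_H$ has a polynomial Lipschitz constant on $P'$. Consequently, $P'$ contains a ball of inverse polynomial radius $a$ on which $F_H\le f(H)+3\xi/4$.

**Minimization.** Start at $y^c$. If the current point is outside $P'$, move a distance $a$ along the inward normal of a violated constraint. Otherwise, move a distance $a$ against a subgradient of $F_H$.

Unless the current point is a center in $P'$, the corresponding hyperplane separates it from the ball. The step then reduces the squared distance to the middle of the ball by at least $a^2$. After polynomially many steps, the best point visited in $P'$ is a center.

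Values and subgradients are obtained by shortest-path computations from one terminal at a time. All margins above are inverse polynomial. After reducing them by a constant factor, arithmetic with $O(L)$ bits suffices. Only $\tilde O(N)$ numbers are stored. $\blacksquare$

## Appendix D: Proof of Theorem 1

Each sample mean at level $\tau$ uses $L/\tau^2$ fresh rewards, and there are at most $NT$ sample means. By Hoeffding's inequality, all are accurate to within their levels, except with probability $2NTe^{-2L}\le1/(NT)$. The exceptional event contributes at most $1$ to the regret. Outside it, every measurement at level $\tau$ satisfies
$$\theta_e-2\tau\le\ell_e\le\theta_e. \tag{10}$$
We assume (10) from now on. In particular, $V_H\le V^*$. Write $\bar s_e=q_n+p_k-\theta_e$ for the *true slack* of an arm at the current center.

**Step 1: An epoch ends with $V^*-V_H\le g$.** We claim that the following hold just before $\mathrm{Scan}(\sigma)$:

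- every non-exempt arm has $\bar s_e\ge-6\sigma$;
- if $\sigma<1$, every non-exempt arm with $\omega_e\ge2\Lambda\sigma$ has $\bar s_e\ge0$.

For $\sigma=1$, this follows from $\bar s_e\ge-1$.

Suppose that the claim holds at $\sigma$ and the round continues. The set $Q$ is a maximal matching among the flagged arms, so all flagged arms become exempt. Consider an arm that remains non-exempt. If it was skipped because of its width, or removed at some level $\tau$, then $\bar s_e\ge0$ by the claim or by (10). Otherwise, it survived without being flagged. In that case $\bar s_e>-3\sigma$ and $\omega_e<\Lambda\sigma$. This proves the claim at $\sigma/2$.

Now consider the last round of the epoch and an optimal matching $A^*$. At most $2|Q|<g/(12L\sigma)$ arms of $A^*$ first become exempt at level $\sigma$, and each has true slack at least $-6\sigma$. Arms that never become exempt have true slack at least $-3\sigma_{\min}$. Since prices are nonnegative,
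$$V^*\le\operatorname{val}(y)-\sum_{e\in A^*}\bar s_e\le V_H+h+\frac g2+\frac{3g}{16}\le V_H+g .$$
The first epoch has $2g=N$, and $V_H$ never decreases. Therefore, throughout every epoch,
$$V^*-V_H\le2g. \tag{11}$$

**Step 2: The number of stored arms.** By (3) and (11), the total increase of $f(H)$ during the rounds of an epoch is at most
$$2g/\mu+\Gamma=(2^{13}L+1)\Gamma .$$
By Lemma 1, the epoch adds at most $2^{20}L\Gamma/\gamma=\tilde O(N)$ arms. So the safeguard in Section V-A is not triggered, and the epoch has $\tilde O(N)$ rounds.

A round that adds arms at level $\sigma$ adds at least $g/(24L\sigma)$ of them. Including the final, possibly unfinished round,
$$\#\{\text{rounds ending at level }\sigma\}=\tilde O(N\sigma/g). \tag{12}$$

**Step 3: The cost of a round.** Consider the measurement of a batch at level $\tau<1$ during $\mathrm{Scan}(\sigma)$. Its arms have $\omega_e<2\Lambda\sigma\le2\Lambda\tau$, so Lemma 2 applies. They survived level $2\tau$, so $\bar s_e<4\tau$.

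Suppose that $\kappa$ arms remain unmeasured and the next matching contains $c$ of them. The weight of this matching is at least $V_H$. Each of these $c$ arms has weight at most $\theta_e+4\tau+\beta$, while stored values do not exceed their means. By (11), the gap of the matching is at most
$$2g+4\tau c+256\rho\Gamma\,c/\kappa .$$

By Lemma 2, at most $1+128\rho L/\mu$ matchings are used. Over these matchings, $\sum c\le N$ and $\sum c/\kappa\le1+\ln N\le L$. The sum of their gaps is therefore at most
$$2g\Big(1+\frac{128\rho L}{\mu}\Big)+4N\tau+256\rho\Gamma L=\tilde O(N\tau), \tag{13}$$
because $g\le16N\tau$ and $g/\mu=\tilde O(N)$. The bound $\tilde O(N\tau)$ is immediate for $\tau=1$.

Each matching is played for $L/\tau^2$ slots, so one batch costs $\tilde O(N/\tau)$ at level $\tau$. Summing over batches, levels and scans, a round that ends at level $\sigma$ costs
$$\tilde O(NKM/\sigma). \tag{14}$$

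**Step 4: The total regret.** By (12) and (14), an epoch costs $\tilde O(N^2KM/g)$. The final target $g_Z=N2^{-Z}$ satisfies
$$\tfrac12N\sqrt{KM/T}\le g_Z\le N\sqrt{KM/T}.$$
Thus all epochs together cost $\tilde O(N\sqrt{KMT})$. By Step 1, the remaining slots cost at most $Tg_Z\le N\sqrt{KMT}$.

For the gap-dependent bound, note that all matchings played at level $\tau$ are optimal whenever the bound (13) is smaller than $\Delta$. Only levels with $1/\tau=\tilde O(N/\Delta)$ can therefore cause regret. Each round then costs $\tilde O(N^2KM/\Delta)$, and there are $\tilde O(N)$ rounds over all epochs.

The remaining slots cause regret only if $\Delta\le g_Z$. In that case, they cost at most $Tg_Z^2/\Delta\le N^2KM/\Delta$.

**Step 5: Memory and time.** The safeguard ensures $|H|=\tilde O(N)$ and $\tilde O(N)$ rounds, even if (10) fails. The memory bound follows from Section V-B. Each round computes one center and processes at most $NKML^2$ matchings, each in time polynomial in $N$ and $L$. $\blacksquare$

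## Appendix E: Proof of Theorem 2

Device 1 executes Algorithm 1. The algorithm's $\tilde O(N)$ memory words, each of $O(L)$ bits, are distributed cyclically over the devices. Each device thus stores $L^{O(1)}$ bits.

Between the blocks in which matchings are played, device $n$ stays on RIS $n$ and transmits whenever it is idle. To contact device $n$, device 1 moves to that RIS. In successive idle slots, it sends a $1$ by transmitting and a $0$ by staying silent. Device $n$ reads these bits from the collisions. Both devices sense the same RIS, so both skip the same busy slots.

A message begins with a $1$ and has a fixed length of $O(L)$ bits. The reply follows immediately, with the roles reversed. This implements reading or writing one memory word.

For a sufficiently large constant $C$, a Chernoff bound shows that an exchange takes at most $CL$ slots, except with probability $e^{-2L}$. There are at most $T$ exchanges, so the event that any is slower contributes at most $1$ to the regret.

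To play a matching, device 1 tells every device its arm, or tells it to stay silent. It also sends the block length and a common starting time $CNL$ slots ahead. During the block, each device sums its own rewards. Afterwards, device $n$ returns to RIS $n$, and device 1 collects the sums.

The matchings played are those of Algorithm 1, so their regret is bounded by Theorem 1. By the operation count in that theorem, signaling occupies $\tilde O(N^{O(1)}KM)$ slots. Each such slot costs at most $N$. $\blacksquare$

## Appendix F: Proof of Theorem 3

In both constructions, the RISs are always idle.

**Part 1.** Let $\alpha=\frac1{16}\sqrt{KM/T}$. For each device, independently choose one of its $KM$ arms uniformly at random as its *special arm*. Rewards are independent Bernoulli variables, with mean $\frac12+\alpha$ on special arms and $\frac12$ on all others.

The expected number of distinct RISs among the special arms is
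$$K\big(1-(1-1/K)^N\big)\ge(1-1/e)N .$$
Hence $\mathbb EV^*\ge N/2+(1-1/e)\alpha N$.

Fix a device and the special arms of the other devices. Consider the reference instance in which this device has no special arm. Let $T_a$ be the expected number of plays of its arm $a$ in that instance, so that $\sum_aT_a\le T$. The Kullback–Leibler divergence from the reference history to the history with special arm $a$ is at most $4\alpha^2T_a$.

Apply Pinsker's inequality and average over $a$. The expected fraction of slots in which the device plays its special arm is at most
$$\frac1{KM}+\sqrt{\frac{2\alpha^2T}{KM}}\le\frac12+\frac{\sqrt2}{16}.$$
The average regret is therefore at least
$$\Big(\frac12-\frac1e-\frac{\sqrt2}{16}\Big)\alpha NT\ge\frac{N\sqrt{KMT}}{400}.$$

**Part 2.** Choose a uniformly random injection from the devices to the RISs. A device earns $1$ on its assigned RIS and $0$ elsewhere, so $V^*=N$.

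A fixed joint action agrees with this injection for at least $N/2$ devices with probability at most
$$2^N(2/K)^{N/2}=(8/K)^{N/2}.$$
Condition on the algorithm's random bits. If the network carries $S$ bits between slots, at most $2^S$ joint actions are possible in any given slot. For $S\le\frac N2\log_2\frac K8-1$, a union bound shows that the action played has $N/2$ or more agreements with probability at most $1/2$. The expected regret is thus at least $N/4$ in every slot. $\blacksquare$
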